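# A Short Proof of the Maximal Deviation Law for the Quantile Smoother

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $l_n$ be the kernel estimator, from an i.i.d. sample, of the $p$-quantile curve $l$ of $Y$ on a scalar $X$. Härdle and Song (2008) gave a Gumbel limit for the weighted maximal deviation of $l_n$ from $l$ on $[0,1]$. We give a short proof, based on embedding the residual signs in one Brownian motion by exit times. We assume a compactly supported kernel, a bandwidth $n^{-\delta}$ with $0<\delta<1/3$, a Lipschitz curve, a positive Hölder design density, a joint density that is positive and has a logarithmic modulus of continuity along the curve, and negligible bias. The modulus and bias conditions are absent from the original list, and examples show that neither can be omitted. Both hold on the whole original range $1/5<\delta<1/3$ if $[0,1]$ is interior to the design interval and $l'$ and the joint density are Lipschitz. Two constants in the original statement are corrected.

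*Keywords:* Quantile Regression; Maximal Deviation; Confidence Band; Skorokhod Embedding; Kernel Smoothing

*JEL classification:* C14

## 1 Introduction

A quantile curve shows how a chosen part of the distribution of a response moves with a covariate. To test a hypothesis about its shape, one needs a band that covers the whole curve with a given probability. The width of such a band is determined by the law of the largest estimation error.

Consider i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, with joint density $f(x,y)$ on $\mathbb R^2$, design density $f_X$ and conditional cdf $F(y|x)$. Fix $0<p<1$ and let $l(x)$ be the conditional $p$-quantile, so that $F\{l(x)|x\}=p$. Put $J=[0,1]$, $\psi(u)=p-\mathbf 1(u<0)$, $\rho_p(u)=u\psi(u)$ and $K_h(u)=h^{-1}K(u/h)$ for a kernel $K\ge0$. The quantile smoother $l_n(t)$ minimises

$$n^{-1}\sum_{i=1}^n K_h(t-X_i)\rho_p(Y_i-\theta) \tag{1}$$

over $\theta$, with ties broken by any measurable rule. The function (1) is convex, with left derivative $-H_n(\theta,t)$, where

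$$H_n(\theta,t)=n^{-1}\sum_{i=1}^n K_h(t-X_i)\psi(Y_i-\theta).$$

Consequently

$$H_n(\theta,t)>0\ \Rightarrow\ l_n(t)\ge\theta,\qquad H_n(\theta,t)<0\ \Rightarrow\ l_n(t)\le\theta. \tag{2}$$

The main result of Härdle and Song (2008, Theorem 2.3) is a limit law of the form

$$\mathrm P\Big((2\delta\log n)^{1/2}\Big[\sup_{t\in J}\frac{r(t)|l_n(t)-l(t)|}{\lambda(K)^{1/2}}-d_n\Big]<z\Big)\longrightarrow\exp\{-2\exp(-z)\}, \tag{3}$$

where $h=n^{-\delta}$. The normalising quantities and our assumptions are given in Section 2. All comments below refer to the 2008 discussion paper; the journal version is Härdle and Song (2010).

Their proof follows Bickel and Rosenblatt (1973), Johnston (1982) and Härdle (1989). It establishes a uniform consistency rate and linearises the estimator. The linear term then passes through six approximating processes, using truncation, the Rosenblatt transformation and the bivariate strong approximation of Tusnády (1977). Chao et al. (2017), who also allow multivariate covariates, take the linearisation from the uniform Bahadur representation of Kong et al. (2010) and again use a strong approximation of the joint empirical process. Sabbah (2014) treats local polynomial estimators by an approximation of Bickel–Rosenblatt type. For equally spaced time series, Zhou (2010) combines a Bahadur representation with a Gaussian approximation theorem for partial sums.

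The proof given here uses two approximating processes. It needs no preliminary consistency result, and it quotes neither a Bahadur representation nor a strong approximation theorem. The signs $\psi\{Y_i-l(X_i)\}$ take two values and are independent of the design. They can therefore be generated, in the order of the $X_i$, by successive exits of a Brownian motion from intervals. If each sign is weighted by $f_X(X_i)^{-1/2}$, the expected Brownian time is proportional to distance along the $x$-axis, and we reach a stationary Gaussian process in one step. Chebyshev's inequality controls the time error well enough for every $\delta<1/3$. Beyond textbook probability, we quote only two general facts about Gaussian processes: Borell's inequality and Pickands' tail formula on a fixed interval.

The individual devices are known. Combining monotonicity with an exponential inequality on a grid goes back to Bahadur (1966), and Härdle and Song use (2) for their consistency rate. The pivotal nature of the signs is exploited by Chernozhukov et al. (2009) and Belloni et al. (2019); see also Song et al. (2012). The closest predecessor of our coupling is Bhattacharya (1974), who applied Skorokhod embedding to responses ordered by their covariates. The integration by parts is as in Bickel and Rosenblatt (1973), and the blocking argument is standard (Leadbetter et al., 1983). Our contribution is to show that these devices alone give (3).

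Section 2 states the results and Section 3 proves them. Section 4, which is not needed for the proof, shows that (3) can fail under the assumptions as originally listed.

## 2 Results

Throughout, $h=n^{-\delta}$ with $0<\delta<1/3$, and $\|\cdot\|$ is the supremum norm on $J$. We fix an interval $I=[a,b]$ such that either $J$ lies in the interior of $I$, or $I=J$ and $X\in J$ almost surely. We use the following assumptions.

(B1) $K$ is a symmetric probability density that vanishes outside $[-A,A]$ and is Lipschitz on $[-A,A]$. Jumps at $\pm A$ are allowed.

(B2) On $I$, the curve $l$ is Lipschitz, and $f_X$ is positive and Hölder continuous of some positive order.

(B3) The function $q(t)=f\{t,l(t)\}$ satisfies $\inf_J q>0$, and as $\varepsilon\to0$,

$$\omega(\varepsilon)=\sup\big\{|f(x,y)-q(t)|:\ t\in J,\ x\in I,\ |x-t|\le\varepsilon,\ |y-l(t)|\le\varepsilon\big\}=o\{1/\log(1/\varepsilon)\}.$$

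(B4) $\sup_{t\in J}|\mathsf E H_n\{l(t),t\}|=o\{(nh\log n)^{-1/2}\}$.

Assumptions (B1), (B2) and $\inf_J q>0$ follow from (A1) and (A4)–(A6) of Härdle and Song, read on $I$. Their tail condition (A3) is not needed.

The remaining two conditions replace steps of their proof that their list does not justify. The bound on $\omega$ replaces a Taylor expansion that treats the step function $\psi$ as twice differentiable. Assumption (B4) is, for $\delta>1/5$, weaker than the bias bound $\mathcal O(h^2)$ in their equation (29). Corollary 2.1 verifies both conditions under ordinary smoothness, and Section 4 shows that neither can be omitted.

Define

$$s(x)=\{p(1-p)f_X(x)\}^{1/2},\qquad r(t)=\frac{(nh)^{1/2}q(t)}{s(t)}=(nh)^{1/2}f\{l(t)|t\}\Big\{\frac{f_X(t)}{p(1-p)}\Big\}^{1/2},$$

and let $\kappa_n(t)=\int_I K_h(t-x)\,dx$. For large $n$ we have $1/2\le\kappa_n\le1$ on $J$, and $\kappa_n=1$ on $J_n=[Ah,1-Ah]$.

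**THEOREM 2.1** *Assume (B1)–(B4). For each $n$, the sample can be constructed together with a Brownian motion $W$ so that the process*

$$G_n(t)=h^{-1/2}\int_I K\{(t-x)/h\}\,dW(x) \tag{4}$$

*satisfies $\|\kappa_n r\,(l_n-l)-G_n\|=o_p\{(\log n)^{-1/2}\}$.*

**THEOREM 2.2** *Assume (B1)–(B4). Put*

$$\lambda(K)=\int_{-A}^A K^2,\qquad c_1=\frac{K^2(A)+K^2(-A)}{2\lambda(K)},\qquad c_2=\frac{\int_{-A}^A (K')^2}{2\lambda(K)},$$

$$d_n=(2\delta\log n)^{1/2}+\frac{\log\chi_n}{(2\delta\log n)^{1/2}},\qquad 
\chi_n=\begin{cases}c_1(\delta\log n/\pi)^{1/2},&c_1>0,\\ (2c_2)^{1/2}/(2\pi),&c_1=0.\end{cases}$$

*Then (3) holds for every $z\in\mathbb R$.*

Two misprints are corrected here. Equation (7) of Härdle and Song multiplies by $\lambda(K)^{1/2}$ where it should divide, and for $c_1=0$ their $d_n$ has $c_2$ in place of $(2c_2)^{1/2}$. The corrected forms agree with Zhou (2010) and Chao et al. (2017).

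**COROLLARY 2.1** *Assume (B1), (B2) and $q>0$ on $J$. Let $J$ lie in the interior of $I$, let $l'$ be Lipschitz on $I$, and let $f$ be Hölder of order $\gamma\in(0,1]$ in a neighbourhood of $\{(t,l(t)):t\in J\}$. Then (B3), (B4) and (3) hold whenever $1/(3+2\gamma)<\delta<1/3$. For $\gamma=1$ this is the range $1/5<\delta<1/3$.*

**COROLLARY 2.2** *Assume (B1)–(B4), and let $\hat r$ satisfy $\|\hat r/r-1\|=o_p(1/\log n)$. For $0<\alpha<1$ put $c(\alpha)=\log2-\log|\log(1-\alpha)|$. Then the band*

$$l_n(t)\pm\lambda(K)^{1/2}\{d_n+c(\alpha)(2\delta\log n)^{-1/2}\}/\hat r(t)$$

*covers $l$ on all of $J$ with probability tending to $1-\alpha$.*

To describe the proof, put $\xi_i=\psi\{Y_i-l(X_i)\}$. Given $X_i$, this variable equals $p$ with probability $1-p$ and $p-1$ with probability $p$. Hence it is centred and independent of $X_i$. Define the standardised score and the smoothed signs by

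$$S_n(\theta,t)=\frac{(nh)^{1/2}H_n(\theta,t)}{s(t)},\qquad 
V_n(t)=(nh)^{-1/2}\sum_{i:\,X_i\in I}K\Big(\frac{t-X_i}{h}\Big)\frac{\xi_i}{s(X_i)}.$$

Lemma 3.1 replaces $S_n-\mathsf ES_n$ by $V_n$, Lemma 3.2 replaces $V_n$ by $G_n$, and Lemma 3.3 gives the law of the maximum of $|G_n|$. Relation (2) then transfers the result to $l_n$. The two quoted Gaussian facts are the following.

**LEMMA 2.1** *(i) (Pickands, 1969; Leadbetter et al., 1983, Theorem 12.2.9.) Let $Z$ be a continuous centred stationary Gaussian process with covariance function $R$. Suppose that $R(v)<1$ for $v\ne0$, and that $R(v)=1-c|v|^j+o(|v|^j)$ as $v\to0$, where $c>0$ and $j\in\{1,2\}$. Then for each fixed $L>0$, as $u\to\infty$,*

$$\mathrm P\Big(\max_{[0,L]}Z>u\Big)\sim L\mu(u),\qquad 
\mu(u)=e^{-u^2/2}\times\begin{cases}cu/(2\pi)^{1/2},&j=1,\\ (2c)^{1/2}/(2\pi),&j=2.\end{cases}$$

*(ii) (Borell's inequality; Adler and Taylor, 2007, Theorem 2.1.1.) Let $U$ be the maximum of a continuous centred Gaussian field on a compact subset of $\mathbb R^d$, with variances at most $\sigma^2$. Then $\mathsf EU<\infty$, and $\mathrm P(U>u)\le\exp\{-(u-\mathsf EU)^2/(2\sigma^2)\}$ for $u\ge\mathsf EU$.*

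## 3 Proof

We take $n$ large, so that only observations with $X_i\in I$ enter $H_n$. We write $\lambda=\lambda(K)$, and $C$ denotes constants not depending on $n$, $t$ or $\theta$. By (B2) and (B3), $q$ is continuous, so $f$ is bounded on the set defining $\omega(\varepsilon)$ for some $\varepsilon>0$. The three lemmas use only this bound, (B1) and (B2). Put

$$D_n=\{(t,\theta):t\in J,\ |\theta-l(t)|\le h\}.$$

**LEMMA 3.1** *For some $c>0$,*

$$\sup_{D_n}|S_n(\theta,t)-\mathsf ES_n(\theta,t)-V_n(t)|=\mathcal O_p(n^{-c}).$$

*Proof.* Let $\beta\in(0,1/2]$ be a Hölder exponent of $1/s$ on $I$, and write $\nu_n(g)=\sum_{i=1}^n\{g(X_i,Y_i)-\mathsf Eg\}$. The difference to be bounded is $(nh)^{-1/2}\nu_n(g_{t,\theta})$, where

$$g_{t,\theta}(x,y)=\mathbf 1(x\in I)\,K\Big(\frac{t-x}{h}\Big)\Big[\frac{\psi(y-\theta)}{s(t)}-\frac{\psi\{y-l(x)\}}{s(x)}\Big].$$

This function is bounded by $C$ and vanishes unless $|x-t|\le Ah$. For such $x$, the two values of $\psi$ agree unless $|y-l(t)|\le Ch$. Where they agree, $|g_{t,\theta}|\le Ch^\beta$. Therefore

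$$\mathsf Eg_{t,\theta}^2\le C(h^2+h^{1+2\beta})\le Ch^{1+2\beta}.$$

Let $\eta=n^{-1/\beta}\le n^{-2}$. Choose $\mathcal O(\eta^{-2})$ points $(t_k,\theta_k)\in D_n$ such that every $(t,\theta)\in D_n$ is within $\eta$ of one of them in both coordinates. For that $k$, the function $g_k=g_{t_k,\theta_k}$ satisfies $|g_{t,\theta}-g_k|\le e_k$, where

$$e_k(x,y)=C\,\mathbf 1(x\in I,\ |x-t_k|\le Ah+\eta)\big\{n^{-1}+\mathbf 1(|x-t_k|\ge Ah-\eta)+\mathbf 1(|y-\theta_k|\le\eta)\big\}.$$

The last two indicators cover the jumps of $K$ and $\psi$. Elsewhere the change is at most $C(\eta/h+\eta^\beta)\le C/n$. Since $\mathsf Ee_k\le C/n$,

$$|\nu_n(g_{t,\theta})|\le|\nu_n(g_k)|+|\nu_n(e_k)|+C.$$

Each function $g$ among the $g_k$ and $e_k$ has $|g|\le C$ and $\mathsf Eg^2\le Ch^{1+2\beta}$. Put $x_n=(nh^{1+\beta})^{1/2}$. As $nh^3\ge1$, we have $x_n\le nh^2\le nh^{1+2\beta}$. Bernstein's inequality thus gives

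$$\mathrm P\{|\nu_n(g)|>x_n\}\le2\exp\Big\{-\frac{x_n^2}{C(nh^{1+2\beta}+x_n)}\Big\}\le2\exp(-h^{-\beta}/C).$$

The number of these functions is polynomial in $n$. By a union bound, the supremum in the lemma is $\mathcal O_p(h^{\beta/2})$. □

**LEMMA 3.2** *For each $n$, the sample can be constructed together with a Brownian motion $W$ on $[a,\infty)$, $W(a)=0$, so that $\|V_n-G_n\|=\mathcal O_p(n^{-c})$ for some $c>0$.*

*Proof.* A Brownian motion started at $0$ leaves $(p-1,p)$ at a time $\tau$ with $\mathsf E\tau=p(1-p)$ and $\mathsf E\tau^2<\infty$. Its exit position $\xi$ has the law of $\xi_1$.

Draw $X_1,\dots,X_n$ and an independent $W$. For $X_i\in I$ put $w_i=n^{-1/2}/s(X_i)$, and visit these points from left to right. At $X_i$, continue $W$ from the previous stopping time until its increment leaves $(w_i(p-1),w_ip)$. Call this increment $w_i\xi_i$ and the time taken $w_i^2\tau_i$. For $X_i\notin I$, let $(\xi_i,\tau_i)$ be an independent copy of $(\xi,\tau)$.

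By the strong Markov property and scaling, the pairs $(\xi_i,\tau_i)$ are, given the design, i.i.d. copies of $(\xi,\tau)$. They are therefore independent of the design. Finally, draw the $Y_i$ independently from the conditional law of $Y$ given $X=X_i$ and $\psi\{Y-l(X)\}=\xi_i$. The resulting sample has the required law.

By construction, for $x\in I$,

$$M_n(x):=\sum_{a\le X_i\le x}w_i\xi_i=W\{T_n(x)\},\qquad T_n(x):=a+\sum_{a\le X_i\le x}w_i^2\tau_i .$$

Here $T_n(x)-a$ is a sum of $n$ i.i.d. terms, and

$$\mathsf ET_n(x)=a+\int_a^x\frac{p(1-p)f_X(v)}{s^2(v)}\,dv=x,\qquad \operatorname{Var}T_n(x)\le C/n.$$

Divide $I$ into $\lceil n^{1/3}\rceil$ equal parts. By Chebyshev's inequality, the probability that $|T_n(x)-x|>Bn^{-1/3}$ at some endpoint of a part is at most $C/B^2$. Since $T_n$ is nondecreasing, $\sup_I|T_n(x)-x|=\mathcal O_p(n^{-1/3})$.

As $\delta<1/3$, we may fix $\zeta\in(3\delta/2,1/2)$. The path of $W$ is Hölder of order $\zeta$ on $[a,b+1]$, with a finite random constant whose law does not depend on $n$. Hence

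$$\sup_I|M_n-W|=\mathcal O_p(n^{-\zeta/3}).$$

Now $V_n$ is the integral (4) with $M_n$ in place of $W$. Put $k(x)=K\{(t-x)/h\}$ and $[x_1,x_2]=I\cap[t-Ah,t+Ah]$. For both $M=M_n$ and $M=W$, with $M(a-)=0$,

$$\int_{[x_1,x_2]}k\,dM=k(x_2)M(x_2)-k(x_1)M(x_1-)-\int_{x_1}^{x_2}M(x)k'(x)\,dx .$$

For $M=W$ this gives a version of $G_n$ that is continuous in $t$. Since $k$ is bounded and $\int_{x_1}^{x_2}|k'|\le\int_{-A}^A|K'|$, subtraction yields

$$\|V_n-G_n\|\le Ch^{-1/2}\sup_I|M_n-W|=\mathcal O_p(n^{\delta/2-\zeta/3}).$$

The exponent is negative. □

**LEMMA 3.3** *For $z\in\mathbb R$ let $u_n=d_n+z(2\delta\log n)^{-1/2}$. Then*

$$\mathrm P\Big(\max_{J_n}|G_n|\le\lambda^{1/2}u_n\Big)\to\exp(-2e^{-z}),\qquad \sup_{J\setminus J_n}|G_n|=\mathcal O_p(1).$$

*In particular, $\|G_n\|=\mathcal O_p\{(\log n)^{1/2}\}$.*

*Proof.* By Brownian scaling, the continuous processes $G_n(hv)$ and $G_n(1-hv)$, $0\le v\le A$, have laws that do not depend on $n$. This proves the second assertion.

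On $J_n$, the process $\lambda^{-1/2}G_n(t)$ is distributed as $Z(t/h)$, where $Z$ is a continuous centred stationary Gaussian process with covariance $R(v)=\lambda^{-1}\int K(u)K(u+v)\,du$. We have $R\ge0$, $R(v)=0$ for $|v|\ge2A$, and

$$1-R(v)=(2\lambda)^{-1}\int\{K(u+v)-K(u)\}^2\,du .$$

This is positive for $v\ne0$, because $K$ is not periodic. Separating the two intervals of length $|v|$ at the ends of the support gives $1-R(v)=c_1|v|+\mathcal O(v^2)$. If $c_1=0$, then $K$ is Lipschitz on $\mathbb R$, and dominated convergence gives $1-R(v)\sim c_2v^2$ with $c_2>0$. So Lemma 2.1(i) applies. Since $u_n^2/2=\log(1/h)+\log\chi_n+z+o(1)$, in both cases

$$\mu(u_n)\sim\chi_ne^{-u_n^2/2}\sim he^{-z}.$$

If $Z$ goes both above $u$ and below $-u$ on $[0,L]$, then the field $Z(v)-Z(v')$ exceeds $2u$ on $[0,L]^2$. Its variances are at most $2$, because $R\ge0$. By Lemma 2.1(ii), this event has probability at most $\exp\{-u^2+\mathcal O(u)\}=o\{\mu(u)\}$. Thus, for each fixed $L>0$,

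$$\mathrm P\Big(\max_{[0,L]}|Z|>u_n\Big)\sim2Lhe^{-z}. \tag{5}$$

Cut $J_n/h$ into $N\sim\{h(L+2A)\}^{-1}$ blocks of length $L$, each followed by a gap of length $2A$, and one remaining piece shorter than $L+2A$. The restrictions of $Z$ to the blocks are independent. By (5), the probability that $|Z|\le u_n$ on all blocks tends to $\exp\{-2e^{-z}L/(L+2A)\}$. Again by (5), the probability that $|Z|>u_n$ somewhere outside the blocks is at most $4Ae^{-z}/(L+2A)+o(1)$. Let $n\to\infty$ and then $L\to\infty$. □

*Proof of Theorem 2.1.* Since $F\{l(x)|x\}=p$,

$$\mathsf EH_n(\theta,t)=\int_IK_h(t-x)\int_\theta^{l(x)}f(x,y)\,dy\,dx. \tag{6}$$

Split the inner integral at $l(t)$. By (B3), uniformly on $D_n$,

$$\mathsf EH_n(\theta,t)=\mathsf EH_n\{l(t),t\}-\kappa_n(t)q(t)\{\theta-l(t)\}\{1+o(1/\log n)\}.$$

Together with (B4) and Lemmas 3.1 and 3.2, this gives, uniformly on $D_n$,

$$S_n(\theta,t)=G_n(t)-\kappa_n(t)r(t)\{\theta-l(t)\}\{1+o(1/\log n)\}+o_p\{(\log n)^{-1/2}\}. \tag{7}$$

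Fix $\varepsilon>0$ and define

$$\theta_\pm(t)=l(t)+\frac{G_n(t)\pm\varepsilon(\log n)^{-1/2}}{\kappa_n(t)r(t)} .$$

By Lemma 3.3, $\|\theta_\pm-l\|=\mathcal O_p\{(\log n)^{1/2}(nh)^{-1/2}\}$, which is $o_p(h)$ because $\delta<1/3$. So, with probability tending to one, both curves lie in $D_n$. Inserting them in (7) and using $\|G_n\|=\mathcal O_p\{(\log n)^{1/2}\}$, we obtain, uniformly in $t\in J$,

$$S_n\{\theta_\pm(t),t\}=\{\mp\varepsilon+o_p(1)\}(\log n)^{-1/2}.$$

By (2), $\theta_-\le l_n\le\theta_+$ on $J$ with probability tending to one. As $\varepsilon$ is arbitrary, the theorem follows. □

*Proof of Theorem 2.2.* On $J_n$ we have $\kappa_n=1$. Theorem 2.1, Lemma 3.3 and the continuity of the limit law give (3) with $J_n$ in place of $J$. Since $\kappa_n\ge1/2$, the same results give $\sup_{J\setminus J_n}r|l_n-l|=\mathcal O_p(1)$. This does not affect the limit, because $u_n\to\infty$. □

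*Proof of Corollary 2.1.* We have $\omega(\varepsilon)=\mathcal O(\varepsilon^\gamma)$, and $q$ is continuous and positive. This gives (B3). By (6) and the symmetry of $K$, uniformly in $t\in J$,

$$\mathsf EH_n\{l(t),t\}=\int K(u)\{l'(t)hu+\mathcal O(h^2)\}\{q(t)+\mathcal O(h^\gamma)\}\,du=\mathcal O(h^{1+\gamma}).$$

This gives (B4) when $\delta(3+2\gamma)>1$. □

*Proof of Corollary 2.2.* Replacing $r$ by $\hat r$ changes the supremum in (3) by $\mathcal O_p\{(\log n)^{1/2}\}\,o_p(1/\log n)=o_p\{(\log n)^{-1/2}\}$. Take $z=c(\alpha)$. □

## 4 Examples

Fix $\delta\in(1/5,1/3)$ and a kernel satisfying (A1) of Härdle and Song (2008). Their (A2) then holds, and their (A3) can always be met by a large enough truncation level. We show that (B4) and the modulus condition in (B3) cannot be omitted, even when their (A4)–(A6) hold as well.

**The bias condition.** Let $X$ be uniform on $I=[-1,2]$. Let $Y=X+\epsilon$, where $\epsilon$ is independent of $X$ with density

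$$g(v)=g_0\exp(-|v|^\gamma)\quad(v<0),\qquad g(v)=g_0\exp(-g_1v)\quad(v\ge0).$$

Choose $\gamma\in(0,1)$ with $\delta(3+2\gamma)<1$, and choose $g_0,g_1>0$ so that the two half-lines have masses $p$ and $1-p$. Then $l(x)=x$ and $q=g_0/3$.

For $|v-v'|\le3$ we have $|\log g(v)-\log g(v')|\le C|v-v'|^\gamma$. Hence $f(x|y)=g(y-x)/\int_Ig(y-x')\,dx'$ is Hölder of order $\gamma$ in $x\in I$, uniformly in $y$. So (A4)–(A6) and (B1)–(B3) hold. However, (6) gives

$$\mathsf EH_n\{l(t),t\}=\frac13\int_0^AK(u)\int_0^{hu}\{g(-v)-g(v)\}\,dv\,du\sim-c\,h^{1+\gamma}$$

for some $c>0$.

Fix $t\in J$ and let $\theta_n=l(t)-c'h^{1+\gamma}$. Since $f$ is bounded, (6) gives $\mathsf EH_n(\theta_n,t)\le-ch^{1+\gamma}/2$ for small $c'>0$ and large $n$. Also $\operatorname{Var}H_n(\theta_n,t)\le C/(nh)=o(h^{2+2\gamma})$. By Chebyshev's inequality and (2), $l_n(t)\le\theta_n$ with probability tending to one. On that event $r(t)|l_n(t)-l(t)|$ exceeds a fixed positive power of $n$. The probability in (3) therefore tends to $0$.

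A similar failure occurs at the boundary of the design. Take $I=J$ and $\gamma=1$ in the same model. Then $\mathsf EH_n\{l(0),0\}\sim hg_0\int_0^AuK(u)\,du$. The same argument with $t=0$ and $\theta_n=c'h$ gives $l_n(0)\ge c'h$ with probability tending to one, and the probability in (3) again tends to $0$.

**The modulus condition.** Let $X$ be uniform on $[-1,2]$, and let $Y$ be independent of $X$. Give $Y$ the $p$-quantile $0$ and a bounded continuous density $g$ with $g(0)>0$ and

$$g(y)=g(0)\big[1+\{\log(1/|y|)\}^{-1/2}\big]\quad\text{for small }y\ne0 .$$

Then $l=0$, $r$ is constant in $t$, and the bias is zero. Assumptions (A4)–(A6), (B1), (B2) and (B4) hold, and Lemmas 3.1–3.3 apply because $f$ is bounded.

Put $\theta_n=\lambda^{1/2}u_n/r$. Then $\theta_n=o(h)$ and $\log(1/\theta_n)\sim\frac12(1-\delta)\log n$. By (6),

$$\mathsf ES_n(\pm\theta_n,t)=\mp\lambda^{1/2}\big[u_n+2\{\delta/(1-\delta)\}^{1/2}+o(1)\big].$$

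The three lemmas give $\sup_{D_n}|S_n-\mathsf ES_n|=\lambda^{1/2}u_n+o_p(1)$. By (2), $\|l_n\|\le\theta_n$ with probability tending to one. This holds for every $z$, so the probability in (3) tends to $1$.

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.*, 37:577–580.

Belloni, A., Chernozhukov, V., Chetverikov, D., and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics*, 213:4–29.

Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.*, 2:1034–1039.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.*, 1:1071–1095.

Chao, S.-K., Proksch, K., Dette, H., and Härdle, W. (2017). Confidence corridors for multivariate generalized quantile regression. *J. Bus. Econom. Statist.*, 35:70–85. arXiv:1406.4421.

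Chernozhukov, V., Hansen, C., and Jansson, M. (2009). Finite sample inference for quantile regression models. *J. Econometrics*, 152:93–103.

Härdle, W. (1989). Asymptotic maximal deviation of M-smoothers. *J. Multivariate Anal.*, 29:163–179.

Härdle, W. and Song, S. (2008). The stochastic fluctuation of the quantile regression curve. *SFB 649 Discussion Paper* 2008-027.

Härdle, W. and Song, S. (2010). Confidence bands in quantile regression. *Econometric Theory*, 26:1180–1200.

Johnston, G. (1982). Probabilities of maximal deviations for nonparametric regression function estimates. *J. Multivariate Anal.*, 12:402–414.

Kong, E., Linton, O., and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory*, 26:1529–1564.

Leadbetter, M. R., Lindgren, G., and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

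Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.*, 145:51–73.

Sabbah, C. (2014). Uniform confidence bands for local polynomial quantile estimators. *ESAIM Probab. Stat.*, 18:265–276.

Song, S., Ritov, Y., and Härdle, W. (2012). Bootstrap confidence bands and partial linear quantile regression. *J. Multivariate Anal.*, 107:244–262.

Tusnády, G. (1977). A remark on the approximation of the sample distribution function in the multidimensional case. *Period. Math. Hungar.*, 8:53–55.

Zhou, Z. (2010). Nonparametric inference of quantile curves for nonstationary time series. *Ann. Statist.*, 38:2187–2217.
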